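# THE COMPLEXITY OF ADAPTIVE MIXING ON MORSE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Mixing Algorithm, also known as Improving Hit-and-Run, moves to a uniformly chosen improving point on a random line. Zabinsky and Smith bounded its iteration count on spherical quadratic programs. We bound the number of iterations it needs to approach the *global* minimum of a smooth nonconvex program in $n$ variables with nondegenerate critical points and inactive constraints. Let $\beta$ be the least probability, over the nonglobal local minimizers, that a random line through the minimizer contains another point that is no worse. If $\beta\ge 2^{-n}$ and the start is bounded away from the saddle points, then $m$-fold improvement with any fixed certainty takes $O(n\ln(nm)+1/\beta)$ iterations. The implied constant is polynomial in two condition numbers and does not depend on the number of critical points. None of the terms $n\ln n$, $n\ln m$ and $1/\beta$ can be removed.

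**Key Words:** Hit-and-Run, global optimization, saddle points, iteration complexity.

## 1 Introduction

Random search is usually recommended for problems with many local minima, yet its complexity is best understood on problems with only one. Zabinsky and Smith [12] introduced the Adaptive Mixing Algorithm (AMA) and bounded its iteration count on spherical quadratic programs. Their bound involves a contraction factor whose dependence on dimension they estimated by simulation. They expected similar performance on perturbed problems with local minima. In this paper we analyze the same algorithm, without modification, on smooth nonconvex problems.

The problem under study is

$$(P)\qquad \min_{x\in S} f(x),$$

with $S\subset\mathbf R^n$ compact and convex, and $n\ge2$. Three lines of earlier work are relevant.

(a) *Convex programs.* Zabinsky, Smith, McDonald, Romeijn and Kaufman [14] prove an $O(n^{5/2})$ bound on the expected number of function evaluations of Improving Hit-and-Run on elliptical programs. Stich, Müller and Gärtner [11] prove an $O(n\ln m)$ iteration bound for minimization along random lines on smooth strongly convex functions. Jägersküpper [5] gives a lower bound of that order for searches along isotropic directions.

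(b) *Stationary points.* On smooth nonconvex functions, random direction methods find nearly stationary points at a cost linear in dimension [1]. Lucchi, Orvieto and Solomou [7] show that a simple random search can spend exponential time at a saddle point, and they repair it with a power iteration. Ren, Tang and Li [10] escape saddles by perturbing a two-point gradient estimate. Glasmachers [3] shows that the (1+1) evolution strategy passes quadratic saddles with probability one. None of these results addresses nonglobal local minima.

(c) *Global minima.* Pure adaptive search [13] has a linear iteration count on Lipschitz programs, but it requires uniform samples from $n$-dimensional level sets. Random subspace methods have global guarantees in terms of the probability of meeting a near-optimal set [2], or in terms of a gap parameter [4].

We show that the global complexity of the AMA on a well-conditioned program with nondegenerate critical points is governed by one geometric quantity, the *visibility* $\beta$. When $\beta\ge2^{-n}$, the saddle points together cost $O(n\ln n)$ iterations and the nonglobal local minima together cost $O(n\ln n+1/\beta)$, however many of them there are. Lower bounds match each term. To our knowledge, this is the first dimension-explicit polynomial bound for the AMA that allows saddle points or nonglobal local minima.

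## 2 Adaptive Mixing Algorithm

We use the algorithm of [12].

**Step 0.** Choose $X_0\in S$ and set $k=0$.

**Step 1.** Draw $D_k$ uniformly from the unit sphere.

**Step 2.** Draw $X_{k+1}$ uniformly from the set of points $x=X_k+tD_k$, $t\in\mathbf R$, that satisfy $x\in S$ and $f(x)<f(X_k)$. If this set is empty, repeat Step 1.

**Step 3.** Increase $k$ by one and go to Step 1.

The algorithm has no parameters and only compares function values. Step 2 can be carried out exactly by rejection sampling on the feasible chord. For nonconvex $f$, the set in Step 2 may consist of several segments, and all of them are sampled. This allows the algorithm to leave a local minimum. It also means that a step may be long and yet gain very little.

## 3 Complexity Analysis

### 3.1 Definitions and Notation

Let $y_*$ and $y^*$ be the minimum and maximum of $f$ on $S$, and let $Y_k=f(X_k)$. Following [12], for $m>1$ and $0<\alpha<1$ the *iteration count* is

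$$K_{\alpha,m}=\min\Big\{k\ge1:\ \Pr\big(Y_k-y_*\le (y^*-y_*)/m\big)\ge1-\alpha\Big\}.$$

We call $(P)$ a *Morse program* if there are a level $\bar y$ and constants $L,\rho,R,\nu$, with $\nu>0$, for which the following hold.

**(M1)** $f\in C^2(\mathbf R^n)$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz, both in the operator norm.

**(M2)** The set $\Omega=\{x\in\mathbf R^n:f(x)\le\bar y\}$ is nonempty, lies in $S$, and has diameter at most $R$.

**(M3)** The set $\mathcal C$ of critical points in $\Omega$ is finite, and none of them has value $\bar y$. With $d(x)=\operatorname{dist}(x,\mathcal C)$, we have $|\nabla f(x)|\ge\nu\,d(x)$ on $\Omega$.

The two *condition numbers* are

$$\kappa=L/\nu,\qquad \sigma=\max(1,\rho R/\nu).$$

Condition (M2) says that the constraints are inactive. Condition (M3) is a quantitative form of nondegeneracy, akin to the strongly Morse property of [8]. It holds for some $\nu$ whenever all critical points in the compact set $\Omega$ are nondegenerate and lie below $\bar y$. Spherical quadratic programs have $\kappa=\sigma=1$.

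A critical point is a *saddle* if it is not a local minimizer. A local minimizer is *spurious* if it is not global. For a spurious $p\in\mathcal C$ and a uniform direction $D$, put

$$\beta(p)=\Pr\big(f(p+tD)\le f(p)\text{ for some }t\ne0\big).$$

The *visibility* $\beta$ is the least of these numbers, and $\beta=1$ if there are no spurious minimizers.

Throughout, $X_0$ is a noncritical point of $\Omega$. Let $\delta_0$ be its distance to the nearest saddle in $\mathcal C$, divided by $R$. If there are no saddles, let $\delta_0=1$.

### 3.2 Theoretical Analysis

Theorem 3.1 of [12] states that on a spherical quadratic program

$$K_{\alpha,m}\le \frac{2\ln\big(m(1+\alpha^{-1/2})\big)}{\ln(1/\mu(n))},$$

where $\mu(n)$ is the mean one-step contraction on an associated conical program. Its proof uses rotational symmetry to make the successive contractions independent and identically distributed. Our main result needs neither symmetry nor convexity, and it is explicit in $n$.

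**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. For every Morse program with $\beta\ge2^{-n}$, every noncritical $X_0\in\Omega$, and all $m>1$ and $0<\alpha<1$, the AMA satisfies*

$$K_{\alpha,m}\le (2\kappa\sigma)^{C_0}\left(n\ln\frac{nm}{\alpha\delta_0}+\frac1\beta\ln\frac2\alpha\right).$$

*If $\Omega$ contains only one critical point, then $K_{\alpha,m}\le\big\lceil(2\kappa\sigma)^{C_0}\,n\ln(m/\alpha)\big\rceil$.*

**Proof:** See Appendix C. ∎

The proof has three ingredients. First, an iteration from $x$ gains an amount of order $d(x)^2/n$ with constant probability, even when the improving set is disconnected. Second, the randomness of the directions carries the iterates away from a saddle in $O(n\ln n)$ iterations, although directions of negative curvature may be exponentially rare. Third, halving the distance to $\mathcal C$ typically takes order $n$ iterations, during which $f$ falls by a fixed amount. Only a bounded number of critical points are therefore visited.

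The next theorem shows that all three terms are needed.

**Theorem 3.2**

*(a) Every Morse program with $\beta\le1/4$ has a noncritical starting point with $\delta_0\ge1/\sigma$ such that $K_{\alpha,m}\ge\ln(1/\alpha)/(2\beta)$ for all $\alpha$ and all sufficiently large $m$.*

*(b) For every Morse program, every noncritical $X_0\in\Omega$ and every $\alpha\le1/2$, we have $\liminf_{m\to\infty}K_{\alpha,m}/\ln m\ge n/10$.*

*(c) Let $f(x)=|x|^2/2+2\cos x_1$ on the ball of radius $4$, and let $X_0=(0,1,0,\dots,0)$. This is a Morse program with $\beta=1$ and with $\kappa,\sigma,\delta_0$ independent of $n$. For an absolute constant $c>0$ and all $n\ge5$, it has $K_{1/2,30}\ge c\,n\ln n$.*

**Proof:** See Appendix D. ∎

Part (b) adapts the idea of [5] and is included for completeness.

### 3.3 Estimating the Visibility

Two examples show that local minima can be harmless or prohibitive.

*A trap surrounded by lower ground.* Let $\psi$ be a smooth even function with $\psi(s)=s^2$ for large $s$. Suppose its critical points in $[0,\infty)$ are a minimum at $0$, a maximum at $s_1$ and a minimum at $s_2$, all nondegenerate, with $\psi(s_2)<\psi(0)$. Let

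$$f(x)=\psi(|x|)+\lambda x_1$$

for a small fixed $\lambda>0$, and choose $\bar y$ above all critical values and $S\supset\Omega$. There are five critical points, all nondegenerate and on the first axis. By symmetry about that axis, $\kappa$ and $\sigma$ can be taken independent of $n$.

The only spurious minimizer lies near the origin, where it traps gradient descent. Every line through it crosses the sphere $|x|=s_2$, on which $f$ is lower. Hence $\beta=1$. For fixed $\alpha$ and $\delta_0$, the AMA achieves $m$-fold improvement in $O(n\ln(nm))$ iterations.

*A sinusoidal perturbation.* Let

$$f(x)=|x|^2/2+A(1-\cos\omega x_1),$$

with fixed $A$, $\omega$ and $\bar y$ that give a Morse program with a spurious minimizer. Again $\kappa$ and $\sigma$ can be taken independent of $n$. The function is strictly convex along every line with $D_1^2<1/(A\omega^2)$. The standard bound for spherical caps then gives

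$$\beta\le2\exp\big(-n/(2A\omega^2)\big).$$

By Theorem 3.2(a), the iteration count from a suitable start is exponential in $n$. Thus the insensitivity to a sine wave component anticipated in [12] fails in high dimension.

## 4 Comparisons Between Algorithms

Like [12], we count iterations. Several results cited in Section 1 count function evaluations, and Theorem 3.1 does not bound the cost of rejection sampling in Step 2.

We have not optimized the exponent $C_0$. On convex programs the bound of [11] has a better dependence on $\kappa$. On the sphere, a direct computation gives a mean contraction of $1-2/(3n)$, and hence $K_{\alpha,m}\le\lceil\frac32n\ln(m/\alpha)\rceil$. The gain in Theorem 3.1 lies in the class of programs covered.

The methods of [7,10] allow degenerate critical points, but they add a mechanism for escaping saddles and only guarantee approximate second-order stationarity. The AMA adds nothing, and our guarantee concerns the global minimum. There is no conflict with the exponential bound of [7], which concerns steps of fixed length taken from the saddle itself. The AMA scales its own steps, and its bound depends on the distance to the saddle through $\ln(1/\delta_0)$.

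The visibility is similar in spirit to the quantities in [2,4]. It differs in that it is evaluated only at spurious minimizers, and the line need only reach a point that is no worse.

## 5 Summary

On Morse programs with bounded condition numbers and $\beta\ge2^{-n}$, started away from the saddles, the AMA has iteration count $O(n\ln(nm)+1/\beta)$ at any fixed certainty. Each term is necessary. The linear behavior observed in [12] therefore extends, up to a factor $\ln n$, to all such programs with $1/\beta=O(n\ln n)$. When $\beta<2^{-n}$ we give no upper bound, but Theorem 3.2(a) shows that the worst-case count is exponential. Degenerate critical points and active constraints are not covered.

## Appendix

## A Lemmas on Single Iterations

Replacing $f(x)$ by $f(Rx)/(\nu R^2)$, we assume $R=\nu=1$. Then $\kappa$ bounds the Hessian and $\sigma$ bounds its Lipschitz constant. The positive numbers $c$ and $C$ may change from line to line. Both $1/c$ and $C$ are always at most an absolute power of $2\kappa\sigma$. Balls $B(p,r)$ are open, and $|J|$ is the length of a set $J\subset\mathbf R$.

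The iterates stay in $\Omega$ and are almost surely noncritical, so Step 1 is almost surely never repeated. The iterate following $x$ can be written

$$X'=x+T\xi,$$

where $\xi$ is a standard normal vector and $T$ is uniform on $I(\xi)=\{t:f(x+t\xi)<f(x)\}$.

For $x\in\Omega$ and $p\in\mathcal C$,

$$\frac{d(x)^2}{2\kappa}\le f(x)-y_*\le\frac\kappa2,\qquad |f(x)-f(p)|\le\frac\kappa2|x-p|^2.\tag{1}$$

The first inequality follows from (M3) and $y_*\le f(x-\nabla f(x)/\kappa)$. The others follow from Taylor's theorem.

Letting $x\to p$ in (M3) shows that every eigenvalue of $\nabla^2f(p)$ has modulus at least $1$. Hence $|\nabla f(x)|\ge|x-p|-\sigma|x-p|^2/2$. Distinct critical points are therefore at least $2/\sigma$ apart, and comparing volumes shows that there are at most $(1+\sigma)^n$ of them.

Put $r_0=1/(4\sigma^3)$. On $B(p,r_0)$ we have $d(x)=|x-p|$. If $p$ is a local minimizer, then

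$$f(x)\ge f(p)+|x-p|^2/3\qquad\text{for }|x-p|\le r_0.\tag{2}$$

**Lemma A.1** *Let $x\in\Omega$, let $p$ be a nearest critical point, and let $\Lambda$ be the line through $x$ in a uniform direction. For $s>0$,*

$$\Pr\big(\operatorname{dist}(\Lambda,p)<s\,d(x)\big)\le s^{n-1},\qquad \Pr\big(\operatorname{dist}(\Lambda,\mathcal C\setminus\{p\})<s\,r_0\big)\le s^{n-1}.$$

**Proof:** The squared sine of the angle between $\Lambda$ and a fixed vector has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Its density has an increasing ratio to that of $\mathrm{Beta}(\frac{n-1}2,1)$. The sine is therefore below $s$ with probability at most $s^{n-1}$, which is the first claim.

All other critical points are at least $1/\sigma$ from $x$. A union bound gives $(1+\sigma)^n(\sigma r_0s)^{n-1}\le s^{n-1}$. ∎

For $0<r\le r_0$, let $\phi_r(x)=\ln^+(r/d(x))$. By Lemma A.1, $\phi_r(X')-\phi_r(x)$ exceeds $t\ge0$ with probability at most $2e^{-(n-1)t}$. Thus

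$$E\exp\Big(\tfrac{n-1}2\big(\phi_r(X')-\phi_r(x)\big)^+\Big)\le3.\tag{3}$$

Write $\bar d=\min(d,r_0)$. Iterating (3) with $r=r_0$ and applying Markov's inequality gives, for $u\ge0$,

$$\Pr\Big(\min_{k\le N}\bar d(X_k)<\bar d(X_0)\,e^{-5(N+u)/n}\Big)\le e^{-u}.\tag{4}$$

The next lemma uses the integration by parts argument that is standard for density bounds in Gaussian analysis [9].

**Lemma A.2** *Let $x\in\mathbf R^n$, $t\neq0$ and $\gamma>0$, and let $J$ be an interval of length $w$. Then*

$$\Pr\big(f(x+t\xi)\in J,\ |\nabla f(x+t\xi)|\ge\gamma\big)\le w\left(\frac1{\gamma|t|}+\frac{2\kappa\sqrt n}{\gamma^2}\right).$$

**Proof:** Let $\chi(y)=|J\cap(-\infty,y]|$. Let $\Phi(\xi)=\nabla f/(|\nabla f|^2+\gamma^2)$, evaluated at $x+t\xi$. Then $|\Phi|\le1/(2\gamma)$, and the Jacobian $\nabla\Phi$ has operator norm at most $\kappa|t|/\gamma^2$.

Put $\Psi=\langle\xi,\Phi\rangle-\operatorname{div}\Phi$. Gaussian integration by parts [9, Section 1.3] gives

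$$t\,E\left[1_J(f)\frac{|\nabla f|^2}{|\nabla f|^2+\gamma^2}\right]=E[\chi(f)\Psi],\qquad E\Psi^2=E|\Phi|^2+E\operatorname{tr}\big((\nabla\Phi)^2\big).$$

In the first identity, the left side has modulus at least $|t|/2$ times the probability in question. The right side has modulus at most $w\big(1/(2\gamma)+\sqrt n\,\kappa|t|/\gamma^2\big)$. ∎

**Lemma A.3** *For every noncritical $x\in\Omega$,*

$$\Pr\big(f(x)-f(X')\ge c\,d(x)^2/n\big)\ge c.$$

**Proof:** Write $d=d(x)$ and $v=-\nabla f(x)/|\nabla f(x)|$, and decompose $\xi=av+\xi'$ with $\xi'\perp v$. The event

$$\mathcal A=\{1\le a\le2,\ \sqrt n/2\le|\xi'|\le2\sqrt n\}$$

has probability at least an absolute constant $q>0$. For such $\xi'$ and $0\le a\le3$, we have $|\xi|\le3\sqrt n$. For a number $\eta\le1/4$ chosen below, set

$$t_0=\frac d{5\kappa n},\qquad t_1=\frac d{6\kappa\sqrt n},\qquad w=\eta\,d\,t_0 .$$

On $\mathcal A$ we have $f(x+t\xi)-f(x)\le-td+9\kappa nt^2/2$ for $t>0$, so $|I(\xi)|\ge t_0$.

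Call $t$ *shallow* if $f(x)-w<f(x+t\xi)<f(x)$. We bound the probability that $\mathcal A$ occurs and $T$ is shallow, in three ranges of $|T|$.

*Short steps.* The range $|T|\le\sqrt\eta\,t_0$ contributes at most $2\sqrt\eta$.

*Intermediate steps.* Fix $\xi'$. For $j\ge0$, let

$$J_j=\big(2^j\sqrt\eta\,t_0,\ 2^{j+1}\sqrt\eta\,t_0\big]\cap(0,t_1].$$

If $t\in J_j$ and $0\le a\le3$, then $|t\xi|\le d/(2\kappa)$, and so $\partial_af(x+t\xi)\le-td/2$. Hence $F(a)=|I(av+\xi')\cap J_j|$ is nondecreasing on $[0,3]$.

Let $h_j=2\sqrt\eta\,2^{-j}\le1$. A point $t\in J_j$ that is improving at $a-h_j$ improves by more than $w$ at $a$. The shallow part of $J_j$ therefore has length at most $F(a)-F(a-h_j)$.

We have $|I(\xi)|\ge(t_0+F(a))/2$, and the density of $a$ is below $1$. The contribution of $J_j$ is thus at most

$$2\int_1^2\frac{F(a)-F(a-h_j)}{t_0+F(a)}\,da\le2\int_1^2\ln\frac{t_0+F(a)}{t_0+F(a-h_j)}\,da\le2h_j\ln(1+2^j).$$

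The last inequality holds because the integral telescopes and $0\le F\le2^jt_0$. The intervals $-J_j$ are treated in the same way, with $a+h_j$ in place of $a-h_j$. Summing over $j$ gives $C\sqrt\eta$.

*Long steps.* Let $\theta=q/8$ and let $p$ be a critical point nearest to $x$. By Lemma A.1, outside an event of probability $q/4$ the line stays at least $\theta d$ from $p$ and at least $\theta r_0$ from the other critical points.

Let $z\in\Omega$ lie on such a line. Then $|z-x|\le|z-p|+d\le2|z-p|/\theta$, and also $|z-x|\le1$. It follows that $d(z)\ge\theta r_0|z-x|$. On $\mathcal A$, every shallow $t$ therefore satisfies

$$|\nabla f(x+t\xi)|\ge\theta r_0|t|\sqrt n/2.$$

By Lemma A.2, the range $|T|>t_1$ contributes at most

$$\frac1{t_0}\int_{|t|>t_1}\frac{Cw}{\sqrt n\,t^2}\,dt\le C\eta .$$

Choose $\eta$ so that the three contributions total at most $q/4$. Then, with probability at least $q/2$, the improvement is at least $w=\eta d^2/(5\kappa n)$. ∎

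**Lemma A.4** *Let $x\in\Omega$ be noncritical.*

*(a) Suppose $|f(x)-y|\le\kappa d(x)^2/2$. If $f(x)\ge y$, then*

$$E(f(X')-y)^+\le(1-c/n)(f(x)-y).$$

*If $f(x)<y$, then*

$$E(y-f(X'))^{-1}\le(1-c/n)(y-f(x))^{-1}.$$

*(b) There is a constant $b\in[1,C]$ such that, for $0<\epsilon\le c/n$, the $\lceil C\ln(1/\epsilon)\rceil$ iterations following $x$ lower $f$ by at least $\epsilon^b\bar d(x)^2$ with probability at least $1-2\epsilon$.*

**Proof:** Part (a) follows from Lemma A.3 and $f(X')<f(x)$.

For (b), the event of Lemma A.3 occurs in at least one of these iterations, except with probability $\epsilon$. By (4), $\bar d$ stays above $\epsilon^C\bar d(x)$ during them, except with probability $\epsilon$. The improvement is then at least $(c/n)\epsilon^{2C}\bar d(x)^2$. ∎

By (1), part (a) applies in $B(p,r_0)$ with $y=f(p)$.

## B Lemmas on Leaving a Critical Point

In this section, coordinates are translated so that the critical point under study is $p=0$, with $f(0)=0$.

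The first lemma uses an idea of Jin et al. [6]: two coupled trajectories that differ along an unstable direction cannot both remain near a saddle. We measure their separation by the indefinite Hessian form, a familiar device in hyperbolic dynamics.

**Lemma B.1** *Let $0$ be a saddle, let $0<|X_0|<s\le c$, and let $N\ge1$. Put $\Pi=N\sqrt n\,s^{1/16}+e^{-N/(12\kappa^2n)}$. Then*

$$\Pr\big(X_0,\dots,X_{N+1}\in B(0,s)\big)\le C\,(ns/|X_0|)^{1/5}\,\Pi^{1/20}.$$

**Proof:** Let $H=\nabla^2f(0)$ and $Q(z)=z^THz$. Let $v$ be a unit eigenvector of $H$ with eigenvalue at most $-1$. Put $B=B(0,s)$ and $\eta=s^{1/8}$. We use repeatedly that $s$ is small.

*Part 1 of proof: Reduce to a local chain.* Write $D=\xi/|\xi|$ with $\xi=av+\xi'$ and $\xi'\perp v$. Given $\xi'$, the condition $|Q(D)|<\eta$ confines $a^2$ to an interval of length at most $C\eta|\xi'|^2$. Hence

$$\Pr(|Q(D)|<\eta)\le C\sqrt{n\eta}.$$

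For $z\in B$ and $|t|\le\eta/(4\sigma)$, the second derivative of $t\mapsto f(z+tD)$ is within $\eta/2$ of $Q(D)$. There are two remaining cases.

- If $Q(D)\le-\eta$, the improving set has length at least $\eta/(4\sigma)$. The next iterate then lies in $B$ with probability at most $8\sigma s/\eta$.
- If $Q(D)\ge\eta$, the improving $t$ with $|t|\le\eta/(4\sigma)$ form the open interval between $0$ and a number $\ell=\ell(z,D)$, where $|\ell|\le4\kappa s/\eta$. This interval accounts for all improving points of the line that lie in $B$.

Define the *local chain* by $z\mapsto z+U\ell(z,D)D$, with $U$ uniform on $(0,1)$. It is killed if $Q(D)<\eta$ or if it leaves $B$. Let $q_N(z)$ be its probability of surviving $N$ steps from $z$, with $q_N=0$ outside $B$.

When $Q(D)\ge\eta$, the law of the next AMA iterate, restricted to $B$, is dominated by that of the local chain. By induction on $N$, the probability in the lemma is at most

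$$E\,q_N(X_1)+CN\sqrt n\,s^{1/16}.\tag{5}$$

*Part 2 of proof: Show that two local chains separate.* Run two local chains with the same $D$ and $U$. Let $z,z'\in B$ be their positions and $\ell,\ell'$ their chord lengths. Put $\Delta=z-z'$ and $\lambda=\ell-\ell'$.

The chord satisfies

$$\int_0^1\langle\nabla f(z+t\ell D),D\rangle\,dt=0,$$

and the same holds for $z'$ and $\ell'$. All points involved are within $5\kappa s/\eta$ of the origin. Subtracting the two identities gives

$$\big|\langle H\Delta,D\rangle+\lambda Q(D)/2\big|\le C(s/\eta)(|\Delta|+|\lambda|).$$

Since $Q(D)\ge\eta$, we obtain first $|\lambda|\le C|\Delta|/\eta$, and then

$$\big|\lambda+2\langle H\Delta,D\rangle/Q(D)\big|\le Cs|\Delta|/\eta^3.$$

The new difference $\Delta^+=\Delta+U\lambda D$ therefore satisfies

$$Q(\Delta^+)\le Q(\Delta)-4U(1-U)\frac{\langle H\Delta,D\rangle^2}{Q(D)}+Cs^{1/2}|\Delta|^2 .$$

Let $W=U(1-U)\langle H\Delta,D\rangle^2/|H\Delta|^2$. Recall that $|H\Delta|\ge|\Delta|$, $Q(D)\le\kappa$ and $|Q(\Delta)|\le\kappa|\Delta|^2$. If $Q(\Delta)<0$ and $W\ge s^{1/4}$, it follows that

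$$-Q(\Delta^+)\ge-Q(\Delta)\,(1+2W/\kappa^2).\tag{6}$$

Before any conditioning on survival, $W$ has the law of $U(1-U)D_1^2$, whatever $\Delta$ is. If a chain has been killed or $\Delta=0$, define $W$ using a fixed vector in place of $H\Delta$. The successive values of $W$ are then independent and identically distributed, with

$$\Pr(W<s^{1/4})\le C\sqrt n\,s^{1/16},\qquad E(1+2W/\kappa^2)^{-1}\le1-\frac1{6\kappa^2n}.$$

Start the chains with $\Delta=hv$ for some $h\ne0$, so that $-Q(\Delta)\ge h^2$. While both survive, $-Q(\Delta)\le4\kappa s^2$. By (6) and Markov's inequality, both survive $N$ steps with probability at most

$$CN\sqrt n\,s^{1/16}+\min\big\{1,\ 4\kappa s^2h^{-2}e^{-N/(6\kappa^2n)}\big\}.$$

Fix a line parallel to $v$, and drive the chains from all its points by the same randomness. Let $\Sigma$ be the set of starting points that survive $N$ steps. Integrating the last bound over pairs of points gives $E|\Sigma|^2\le Cs^2\Pi$. Hence the integral of $q_N$ along the line is

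$$E|\Sigma|\le Cs\sqrt\Pi.\tag{7}$$

*Part 3 of proof: Average over the first iteration.* Condition on $\xi'$ and use (7). Since also $q_N\le1$,

$$E\,q_N(X_0+t\xi)\le\min\{1,\ Cs\sqrt\Pi/|t|\}\le\big(Cs\sqrt\Pi/|t|\big)^{1/2}.$$

Let $0<\theta<1$. Outside an event of probability $C\theta$,

$$|\langle\nabla f(X_0),\xi\rangle|\ge\theta|X_0|,\qquad\theta\le|\xi|\le\sqrt n/\theta .$$

In that case $|I(\xi)|\ge\theta^3|X_0|/(\kappa n)$, and $X_0+t\xi\in B$ requires $|t|\le2s/\theta$. Integrating over $t$ gives

$$E\,q_N(X_1)\le C\theta+C(ns/|X_0|)\,\Pi^{1/4}\theta^{-4}.$$

Take $\theta=(ns/|X_0|)^{1/5}\Pi^{1/20}$. If this is at least $1$, the lemma is trivial. Otherwise $\Pi\le\theta$, and (5) completes the proof. ∎

In the next two lemmas, $X_0\in\Omega\cap B(0,r_0)$ is nonzero, and $V$ is the first $k$ with $X_k\notin B(0,r_0)$.

**Lemma B.2** *If $0$ is a saddle, then for $u\ge0$,*

$$\Pr\big(V>Cn(\ln(n/|X_0|)+u)\big)\le e^{-u}.$$

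**Proof:** Let $0<\epsilon\le c|X_0|/n$. Take $b$ from Lemma A.4(b), and choose a constant $A\le C$ with

$$\min\big\{(A-b)/16-3,\ A/(12\kappa^2)\big\}\ge4b+24.$$

We follow the iterates through four stages, stopping if they leave $B(0,r_0)$. Each stage lasts at most $Cn\ln(1/\epsilon)$ iterations and fails with probability at most $C\epsilon$.

1. By Lemma A.4(a) and Markov's inequality, a fixed number $Cn\ln(1/\epsilon)$ of iterations leads to a point $x$ with $f(x)\le\epsilon^{2A}$. By (4), $|x|\ge\epsilon^{A'}$ for a constant $A'\in[A,C]$. Put $\delta=\min(|x|,\epsilon^A)$. Then $\delta\ge\epsilon^{A'}$, and $f(x)\le\kappa\delta^2$ by (1).

2. Put $s=\delta\epsilon^{-b}$, so that $s\le\epsilon^{A-b}$. If $|x|<s$, apply Lemma B.1 with $N=\lceil An\ln(1/\epsilon)\rceil\le2A\epsilon^{-2}$. Here $ns/|x|\le\epsilon^{-b-1}$ and $\Pi\le C\epsilon^{4b+24}$. Thus, except with probability $C\epsilon$, we reach a point of norm at least $s$.

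3. From that point, Lemma A.4(b) lowers $f$ by $\epsilon^bs^2=\epsilon^{-b}\delta^2\ge(\kappa+1)\delta^2$. Now $f\le-\delta^2\le-\epsilon^{2A'}$.

4. Inside the ball, $|f|\le\kappa$. By the second inequality of Lemma A.4(a), the probability of remaining there for $k$ more iterations is at most $\kappa\epsilon^{-2A'}(1-c/n)^k$.

Therefore $\Pr(V>Cn\ln(1/\epsilon))\le C\epsilon$. Take $\epsilon=ce^{-u}|X_0|/n$. ∎

**Lemma B.3** *If $0$ is a spurious minimizer, then for $u\ge0$,*

$$\Pr\big(V>C\,[\,n\ln n+\beta^{-1}+(n+\beta^{-1})u\,]\big)\le e^{-u}.$$

**Proof:** Let $w=c\beta^{10}/n$ with $c$ small. We first show that, with probability at least $\beta/2$, the line $\{t\xi\}$ contains a point where $f\le-w$.

Put $\theta=\beta/16$. Discard the event that the line comes within $\theta r_0$ of another critical point, and the event $|\xi|\notin[\theta\sqrt n,\sqrt n/\theta]$. By Lemma A.1 and the chi-square tail bounds, their total probability is at most $\theta+4\theta^2\le\beta/8$.

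Suppose a remaining line contains a nonzero point with $f\le0$, but no point with $f\le-w$. Then $f$ attains its minimum on the line at some $z\neq0$. By (2), $r_0\le|z|\le1$, and by (M3), $|\nabla f(z)|\ge\theta r_0$. The derivative of $f$ along the line vanishes at $z$. Hence all points of the line within $\sqrt{w/\kappa}$ of $z$ satisfy

$$|f|\le w,\qquad|\nabla f|\ge\theta r_0/2.$$

The corresponding values of $t$ have total length at least $2\theta\sqrt{w/(\kappa n)}$. They lie in the range $\theta r_0/(2\sqrt n)\le|t|\le2/(\theta\sqrt n)$.

By Lemma A.2, the set of $t$ in this range satisfying the two displayed inequalities has expected length at most $Cw/\theta^3$. By Markov's inequality, lines of this kind have probability at most $C\sqrt{wn}/\theta^4\le\beta/4$. Since $\beta(0)\ge\beta$, the claim follows.

Now let the current iterate satisfy $0<|x|\le w/(4\kappa)$. If $f(t\xi)\le-w$, then $f(x+t\xi)\le-w/2$. The line through $x$ then contains an interval of length $2\sqrt{w/\kappa}$, centered at a minimizer of $f$ on that line, on which $f<0$. By (2), this interval is improving and lies outside $B(0,r_0)$.

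By (1) and (2), the improving points of the line inside the ball have length at most $3\sqrt\kappa\,|x|\le\sqrt{w/\kappa}$. So the next iterate leaves the ball with probability at least $\beta/4$.

By Lemma A.4(a), after $Cn(\ln(1/w)+u)$ iterations either the ball has been left or $f\le w^2/(48\kappa^2)$, except with probability $e^{-u}/2$. In the second case, (2) gives $|X_k|\le w/(4\kappa)$ until the ball is left. A further $\lceil4(u+1)/\beta\rceil$ iterations then fail to leave it with probability at most $e^{-u}/2$.

Finally, $n\ln(1/\beta)\le n\ln n+1/\beta$, which gives the stated form. ∎

## C Theorem 3.1

The proof has four parts. The first treats a low level set $G$, on which convergence is geometric. The other three bound the time needed to reach $G$.

*Part 1 of proof: Establish geometric convergence near the optimal value.* Put $g_0=r_0^2/(128\kappa)$. We claim that every $p\in\mathcal C$ that is not a global minimizer has $f(p)\ge y_*+g_0$.

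If $p$ is a saddle, a step of length $r_0$ along an eigenvector with negative eigenvalue lowers $f$ by at least $r_0^2/3$, so the claim holds.

Suppose $p$ is spurious and $f(p)<y_*+g_0$. By (1) and (2), every $z\ne p$ with $f(z)\le f(p)$ is within $r_0/8$ of a critical point other than $p$. Lemma A.1 then gives $\beta(p)\le8^{-(n-1)}<2^{-n}$, contrary to hypothesis.

Let $g_1=g_0/(4\kappa^2)$ and $G=\{x\in\Omega:f(x)\le y_*+g_1\}$. By (1), a critical point nearest to $x\in G$ has value at most $y_*+(1+\kappa^2)g_1<y_*+g_0$. It is therefore a global minimizer, and $f(x)-y_*\le\kappa d(x)^2/2$.

Let $\tau$ be the first time the iterates enter $G$. Lemma A.4(a) and $Y_\tau\le y^*$ give, on $\{\tau<\infty\}$,

$$\Pr\big(Y_{\tau+k}-y_*>(y^*-y_*)/m\ \big|\ X_0,\dots,X_\tau\big)\le m\,e^{-ck/n}.\tag{8}$$

If there is only one critical point, then $f-y_*\le\kappa d^2/2$ on all of $\Omega$. In that case (8) holds with $0$ in place of $\tau$, which proves the second assertion of the theorem.

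*Part 2 of proof: Separate visits from free steps.* Let $r\le r_0/4$ satisfy $\kappa r^2/2\le g_1$. It will be fixed in Part 4, and until then $c$ and $C$ do not depend on it.

A *visit* to $p\in\mathcal C$ begins at a time $k<\tau$ if $X_k\in B(p,r)$ and no visit is in progress. It ends at the first later time at which the iterate is outside $B(p,2r)$. A new visit may begin at that same time. By the choice of $r$, the point $p$ is never a global minimizer.

The step from $X_k$, for $k<\tau$, is *free* if it is not taken during a visit. In that case $d(X_k)\ge r$.

Fix $u>0$ and an integer $K$. We use three times the fact that a nonnegative supermartingale started at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

By Lemma A.3, each free step lowers $f$ by $cr^2/n$ with conditional probability at least $c$. By (1), this can happen at most $Cn/r^2$ times. Suppose $i$ free steps have been taken and $j$ of them were such successes. Then $e^{ci/2-j}$ is a supermartingale. So, except with probability $e^{-u}$, the total number $M$ of free steps satisfies

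$$M\le C(n/r^2+u).\tag{9}$$

*Part 3 of proof: Bound the number and depth of the visits.* Write $\phi=\phi_{2r}$. Number the visits that begin at times $1,\dots,K$ by $j=1,\dots,J$. Let $\lambda_j$ be the value of $\phi$ at the start of visit $j$. Then $\lambda_j\ge\ln2$. Put $\Gamma=\sum_j\lambda_j$.

For a free step, define

$$\zeta_k=\big(\phi(X_{k+1})-\phi(X_k)\big)^+.$$

For a step taken during a visit to $p$, define

$$\zeta_k=\ln^+\frac{2r}{\operatorname{dist}(X_{k+1},\mathcal C\setminus\{p\})}.$$

At the end of a visit, $\phi$ equals the $\zeta_k$ of its last step. If no visit begins at time $0$, then $\phi(X_0)\le\ln2$. Hence, on $\{\tau>K\}$,

$$\Gamma\le\ln2+\sum_{k<K}\zeta_k .$$

By (3), the conditional mean of $e^{(n-1)\zeta_k/2}$ is at most $3$ for a free step. For a step during a visit, Lemma A.1 gives

$$\Pr(\zeta_k>t\mid X_0,\dots,X_k)\le\omega e^{-(n-1)t},\qquad\omega=(2r/r_0)^{n-1},$$

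so that conditional mean is at most $1+\omega$. The product of these exponentials, each divided by its bound, is a supermartingale. On $\{\tau>K\}$, except with probability $e^{-u}$, we conclude that

$$\Gamma\le\ln2+\frac4n\big(M\ln3+\omega K+u\big).\tag{10}$$

*Part 4 of proof: Add up the durations.* Visit $j$ begins at distance $2re^{-\lambda_j}$ from its critical point. By Lemmas B.2 and B.3, it lasts at most

$$C\big[n\ln(n/r)+n\lambda_j+\beta^{-1}\big]+C(n+\beta^{-1})\,\mathcal E_j$$

iterations, where $\mathcal E_j\ge0$ and $\Pr(\mathcal E_j>t\mid\text{past})\le e^{-t}$. A visit that begins at time $0$ obeys the same bound, with $n\ln(n/\delta_0)+\beta^{-1}$ in the bracket.

The conditional mean of $e^{\mathcal E_j/2}$ is at most $2$. So, except with probability $e^{-u}$, the variables $\mathcal E_j$ of all these visits sum to at most $2(J+1)\ln2+2u$.

On $\{\tau>K\}$, each of the first $K$ steps is free or belongs to one of these visits. Also $J\le\Gamma/\ln2$. Outside the three exceptional events, it follows that

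$$K\le M+C\Big[n\ln\frac n{\delta_0}+\frac1\beta+\Big(n+\frac1\beta\Big)u\Big]+C\ln\frac1r\,\Big(n\ln n+\frac1\beta\Big)\Gamma .$$

Substitute (10). Since $1/\beta\le2^n$ and $4r\le r_0$, the coefficient of $K$ on the right is at most

$$C\ln(1/r)\,2^n(2r/r_0)^{n-1}\le C\ln(1/r)\,r/r_0 .$$

Fix $r$, with $1/r$ at most an absolute power of $2\kappa\sigma$, so that this is at most $1/2$. Using (9), we obtain

$$K\le C\big[n\ln(n/\delta_0)+nu+(1+u)/\beta\big].$$

For any $K$ larger than this bound, the event $\{\tau>K\}$ is contained in the exceptional events, so $\Pr(\tau>K)\le3e^{-u}$. Take $u=\ln(6/\alpha)$, and apply (8) with $k=\lceil Cn\ln(2m/\alpha)\rceil$. The two failure probabilities total at most $\alpha$. Since $Y_k$ is nonincreasing, the theorem follows. ∎

## D Theorem 3.2

*Proof of (a).* Choose a spurious $p$ with $\beta(p)=\beta$. Let $\pi(x)$ be the probability that a random line through $x$ meets the set

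$$\{z:f(z)\le f(x),\ |z-p|\ge r_0\}.$$

Suppose $x_i\to p$ and a direction $D$ has this property for infinitely many $x_i$. By compactness, the line through $p$ in direction $D$ contains a point $z\ne p$ with $f(z)\le f(p)$. Fatou's lemma therefore gives $\limsup_{x\to p}\pi(x)\le\beta$.

By (2), we can choose $X_0\ne p$ so close to $p$ that $\pi\le3\beta/2$ at every point of $B(p,r_0)$ with value at most $f(X_0)$. The separation of critical points lets us also require $\delta_0\ge1/\sigma$.

The iterates then remain in $B(p,r_0)$ for $k$ iterations with probability at least $(1-3\beta/2)^k\ge e^{-2\beta k}$. In that ball $f\ge f(p)$, which rules out $m$-fold improvement once $m>(y^*-y_*)/(f(p)-y_*)$. Hence $e^{-2\beta K_{\alpha,m}}\le\alpha$.

*Proof of (b).* By (1), and by (4) with $u=1$,

$$Y_k-y_*\ge\frac{\bar d(X_0)^2}{2\kappa}\,e^{-10(k+1)/n}$$

with probability greater than $1/2$. For $k=K_{\alpha,m}$, this event intersects the event of $m$-fold improvement. Take logarithms and let $m\to\infty$.

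*Proof of (c).* Here we do not rescale, and all constants are absolute. Take $\bar y=3$, so that $\Omega$ lies in the ball of radius $\sqrt{10}$. The function $h(s)=s^2/2+2\cos s$ has three critical points, all nondegenerate: a local maximum at $0$ and two global minima. Since

$$|\nabla f(x)|^2=h'(x_1)^2+\sum_{i\ge2}x_i^2,$$

conditions (M1)-(M3) hold with constants independent of $n$, and $\beta=1$.

Consider one iteration from $x\in\Omega$, and let $\mathcal A=\{D_1^2\le1/4\}$. Its complement has probability at most $16\,ED_1^4=O(n^{-2})$. On $\mathcal A$, the second derivative of $f$ along the line lies between $1-2D_1^2$ and $1+2D_1^2$. The next iterate is then $x+U\ell D$, with $U$ uniform on $(0,1)$ and

$$\ell=-2\langle\nabla f(x),D\rangle\big(1+O(D_1^2)\big).$$

The gradient is bounded on $\Omega$, and $|h'(x_1)|\le3|x_1|$. Symmetry and the fourth moments of $D$ give

$$E[\ell D_1;\mathcal A]=O(|x_1|/n+n^{-2}),\qquad E[\ell^2D_1^2;\mathcal A]=O(n^{-2}).$$

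Since $|x_1|\le4$ throughout, the first coordinate $a_k$ of $X_k$ satisfies

$$Ea_{k+1}^2\le(1+C/n)\,Ea_k^2+C/n^2,\qquad a_0=0 .$$

Thus $Ea_k^2\le e^{Ck/n}/n$. For $k\le n\ln n/(2C)$ and $n\ge5$, this gives $\Pr(|a_k|\ge1)\le n^{-1/2}<1/2$.

If $|a_k|<1$, then $Y_k\ge h(1)>1.58$. On the other hand, $y_*\le h(2)<1.17$ and $y^*-y_*\le12$, so $30$-fold improvement requires $Y_k<1.57$. Hence $K_{1/2,30}>n\ln n/(2C)$. ∎
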